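# INFERENCE WITH UNKNOWN RATES UNDER AN ERGODIC SCALING LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling methods for estimators with unknown rates obtain their replication from the data, by assuming independence, mixing or a particular long-memory model. We show that it can be obtained from the limit instead. Suppose that the estimators computed from the first $n,n/2,n/4,\dots$ observations have a joint limit law under an unknown matrix normalization, and that the self-normalized limit is nondegenerate, continuous and ergodic across scales. With no further condition on the data, we construct confidence ellipsoids that have asymptotically exact coverage and shrink at the estimator's own rate in every direction, however slow. For scalar estimators with a continuous ergodic limit and a smoothly varying rate, such as $n^{\beta_1}(\log n)^{\beta_2}$, we also estimate the whole sampling distribution consistently. Ergodicity cannot be dropped: without it, no interval of level above one half is always both valid and of the right order, even for a sample mean with known rate $\sqrt n$. All guarantees are asymptotic and pointwise in the law of the data.

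## 1. Introduction

A limit theorem for an estimator $T_n$ of $\theta$ yields a confidence set only after its rate and its limit law have been supplied. Subsampling supplies the law (Politis and Romano, 1994). Bertail, Politis and Romano (1999) showed that it can also supply a polynomial rate, and Dong, Otsu and Taylor (2024) extended this to rates of the form $n^{\beta_1}(\log n)^{\beta_2}$. The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) avoids estimating the rate by working with the median bias.

These methods need nearly independent copies of the estimator. Yet rates are often unknown because the dependence is unknown, as with long memory or stochastic trends. Subsampling has then been justified one class of models at a time; see Hall, Jing and Lahiri (1998), Romano and Wolf (2001), and Bai, Taqqu and Zhang (2016). This paper asks whether a limit theorem is by itself enough for inference, when the rate, the limit law and the dependence are all unknown.

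Let $T_m\in\mathbb R^d$ be computed from the first $m$ observations of a single sequence, and write $n_j=\lfloor n/2^j\rfloor$. Suppose that
$$\big(A_n(T_{n_j}-\theta)\big)_{j\ge0}\xrightarrow{d}(Z_j)_{j\ge0}\tag{1}$$
for unknown matrices $A_n$. Here and below, convergence of sequences refers to finite-dimensional distributions. Condition (1) is stronger than convergence of $T_n$ alone, but it is what a functional limit theorem for the recursive estimator provides.

After self-normalization, the limit in (1) is automatically stationary in $j$. If it is also ergodic, earlier sample sizes can play the role of subsamples. Under a nondegeneracy condition, and with the continuity conditions of Section 2 where exactness is claimed, we prove the following.

- For an ergodic limit, one procedure is asymptotically exact and attains the unknown rate in every direction (Theorem 1).
- If $d=1$, the rate varies smoothly and the rescaled limit is ergodic, then the law of $T_n-\theta$ can be estimated consistently. The resulting interval matches the one that uses the true rate and limit law (Theorem 2).
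- Without ergodicity, and for rates that grow at least polynomially, a valid region exists whose size is of the right order at most sample sizes (Theorem 3). At levels above one half, no procedure can replace "most" by "all" (Theorem 4).

Several ingredients are borrowed. Stationarity in logarithmic time is due to Lamperti (1962). Normalizing by recursive estimates follows Lobato (2001) and Shao (2010). McElroy and Politis (2007) estimate rate exponents along a single nested sequence of samples.

The closest idea is logarithmic averaging in the almost sure central limit theorem (Brosamler, 1988; Schatte, 1988), which Major (1998) connects with the ergodicity of self-similar processes. It has been used to estimate variances (Peligrad and Shao, 1994) and quantiles (Denker and Tabacu, 2015), with a known rate and independent or weakly dependent data. Our starting point is that inference needs these averages to converge only in probability. For that, weak convergence to an ergodic limit suffices (Lemma 2).

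We first describe three examples. Their assumptions are verified in Appendix A.7.

### 1.1. A mean under unknown memory and tails

Let $T_n$ be the sample mean, and suppose that
$$\frac1{n^H\ell(n)}\sum_{i\le nt}(X_i-\theta)\xrightarrow{d}\Lambda(t),\qquad t\ge0,$$
where $0<H<1$ and $\ell$ is slowly varying. The nonzero limit $\Lambda$ may be a Brownian or fractional Brownian motion, a Hermite process of any order (Taqqu, 1979), or a symmetric stable Lévy or linear fractional stable motion. Then (1) holds with $A_n=n^{1-H}/\ell(n)$ and $Z_j=2^j\Lambda(2^{-j})$.

Bai, Taqqu and Zhang (2016) give a unified procedure for such limits under Gaussian subordination or strong mixing. Theorem 1 applies to every sequence with one of these limits, stationary or not. Theorem 2 applies as well when, for instance, $\ell$ is a power of $\log n$.

### 1.2. Regression with unknown trending directions

Let $T_n$ be the least squares estimator in $Y_i=X_i'\theta+u_i$. Suppose that, for an unknown nonsingular $Q$, the vector $Q'X_i$ has an integrated part and a stationary part. The standard limit theory (Park and Phillips, 1989) takes the form (1), with $A_n=\operatorname{diag}(nI,\sqrt nI)Q^{-1}$, $Z_j=Z(2^{-j})$ and
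$$Z(t)=\left(\Big(\int_0^tW_xW_x'\Big)^{-1}\Big(\int_0^tW_x\,dW_u+t\delta\Big),\ \frac{W_s(t)}t\right).$$
Here $(W_x,W_u,W_s)$ is a Brownian motion and $\delta$ reflects endogeneity.

Whenever this limit holds with a nonsingular Brownian motion, Theorem 1 gives an asymptotically exact ellipsoid. Its width is $O_p(n^{-1})$ in the fast directions and $O_p(n^{-1/2})$ in the others. No cointegrating rank, cointegrating space or long-run variance is estimated.

### 1.3. Random samples

In the setting of Dong, Otsu and Taylor (2024), the data are i.i.d. and $\tau_n(T_n-\theta)$ has a continuous limit law, where $\tau_n=n^{\beta_1}(\log n)^{\beta_2}\to\infty$. Joint convergence need not be assumed here. Replace $T_m$ by the estimator computed from observations $\lfloor m/2\rfloor+1,\dots,m$. The estimators in (1) are then independent, and Theorems 1 and 2 apply to them.

## 2. Main results

We begin with the procedure. Norms are Euclidean or operator norms. Let $J=J(n)=1+\lfloor\log_2n\rfloor$, so that $n_0,\dots,n_{J-1}$ are the positive terms of the sequence $(n_j)$. Note that $(n_i)_j=n_{i+j}$. Define the $d\times d$ matrix
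$$D_m=[\,T_{m_0}-T_{m_1},\ \dots,\ T_{m_{d-1}}-T_{m_d}\,],$$
replacing it by the identity if $m<2^d$ or if it is singular. Our confidence regions have the form
$$C_n(q)=\{\vartheta:\|D_n^{-1}(T_n-\vartheta)\|\le q\}.$$
We measure their size by $\operatorname{rad}_n(q)=\sup_{\vartheta\in C_n(q)}\|A_n(\vartheta-\theta)\|$.

For $B\le J$, let $\mathcal M_n(B)=\{n_{J-B},\dots,n_{J-1}\}$ be the $B$ smallest sample sizes. Put
$$\hat B=\min\Big\{J,\ 1+\big\lfloor\,\big|\log\|D_n\|\big|^{1/2}\big\rfloor\Big\},\qquad 
\hat F_n(x)=\frac1{\hat B}\sum_{m\in\mathcal M_n(\hat B)}\mathbb I\{\|D_m^{-1}(T_m-T_n)\|\le x\}.$$
For $\alpha\in(0,1)$, let $\hat q_n$ be the $(1-\alpha)$-quantile of $\hat F_n$. Tying $\hat B$ to $D_n$ makes $T_n$ an adequate substitute for $\theta$ at the sizes used, even when the rate is slower than logarithmic.

For the limit in (1), write
$$\Delta_j=[\,Z_j-Z_{j+1},\ \dots,\ Z_{j+d-1}-Z_{j+d}\,],\qquad S_j=\|\Delta_j^{-1}Z_j\|.$$

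**Assumption.**

- **(i):** *(1) holds for nonrandom nonsingular matrices with $\|A_n^{-1}\|\to0$.*
- **(ii):** *Each $\Delta_j$ is almost surely nonsingular.*
- **(iii):** *$(S_j)_{j\ge0}$ is ergodic, and $S_0$ has a continuous distribution function $F$.*

By Lemma 1, (i) and (ii) make $(S_j)$ stationary. Assumptions (ii) and (iii) concern the limit only. Ergodicity holds whenever the limit is a scale-equivariant functional of a Brownian or symmetric stable Lévy motion (Appendix A.7), and the functional need not be known.

At times we use the following condition, which says that the rate grows at least polynomially in every direction:
$$\|A_{n_j}A_n^{-1}\|\le C\lambda^j\quad\text{for some } C<\infty,\ \lambda<1,\text{ and all } n \text{ and } j<J(n).\tag{2}$$

**Theorem 1.** *Under Assumptions (i)–(iii),*
$$\sup_x|\hat F_n(x)-F(x)|\xrightarrow{p}0,\qquad P\{\theta\in C_n(\hat q_n)\}\to1-\alpha,\qquad \operatorname{rad}_n(\hat q_n)=O_p(1).$$
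*If (2) also holds, the same is true with $J$ in place of $\hat B$.*

The last conclusion implies that, for every vector $c$, the induced interval for $c'\theta$ has length $O_p(\|c'A_n^{-1}\|)$. Each contrast is thus covered at its own rate.

The normalized size of this region stays random in the limit. For $d=1$ we can remove that cost. Write $A_n=\tau_n>0$. By Lemma 1, $\tau_n/\tau_{n_1}$ converges to some $\rho\ge1$, and $L_j=\rho^{-j}Z_j$ is stationary.

**Assumption (continued).**

- **(iv):** *$d=1$, $(L_j)_{j\ge0}$ is ergodic, and $Z_0$ has a continuous distribution function $K$. Moreover, $\log\tau_n=f(\log_2n)+o(1)$ for a twice continuously differentiable $f$ with $f''(x)=O(1/x)$.*

The function $f$ is unknown. The condition allows products of powers of $n$, of iterated logarithms, and of $\exp\{(\log n)^a\}$ with $0<a<1$.

Let $\psi(u)=\sqrt{1+u^2}$. For $m\ge2$, let $k=\lceil J(m)^{1/3}\rceil$ and define
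$$(\hat a_m,\hat b_m)=\arg\min_{a,b}\sum_{j<k}\psi(\log|D_{m_j}|-a-bj),\qquad\hat\sigma_m=e^{\hat a_m}.$$
Set $\hat\sigma_1=1$. Our estimator of the distribution function of $T_n-\theta$ is
$$\hat K_n(x)=\frac1{\hat B}\sum_{m\in\mathcal M_n(\hat B)}\mathbb I\Big\{\frac{\hat\sigma_n}{\hat\sigma_m}(T_m-T_n)\le x\Big\}.$$

**Theorem 2.** *Under Assumptions (i), (ii) and (iv),*
$$\sup_x|\hat K_n(x)-P(T_n-\theta\le x)|\xrightarrow{p}0.$$
*The interval $[T_n-\hat K_n^{-1}(1-\alpha/2),\ T_n-\hat K_n^{-1}(\alpha/2)]$ has coverage tending to $1-\alpha$. If the two corresponding quantiles of $K$ are unique, its endpoints differ by $o_p(1/\tau_n)$ from those obtained with $\tau_n$ and $K$ known.*

This extends the consistency theorem of Dong, Otsu and Taylor (2024) beyond parametric rates, with a condition on the limit in place of random sampling. It does not conflict with the fragility of consistent long-run variance estimators shown by Müller (2007). His models may change with $n$, whereas we observe one sequence. For the same reason, we claim no uniformity over drifting models.

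Both procedures average at most $J$ numbers, so we also make no claim about their accuracy in moderate samples. With stationary data, the same principle justifies the far more numerous blocks of ordinary subsampling. Let $T_{b,i}$ and $D_{b,i}$ be $T_b$ and $D_b$ computed from $X_{i+1},\dots,X_{i+b}$, and let $R_{b,i}=\|D_{b,i}^{-1}(T_{b,i}-\theta)\|$.

**Proposition 1.** *Suppose that the data are strictly stationary, that (i) and (ii) hold, and that $F$ is continuous. Suppose that $(R_{b,kb})_{k\ge0}$ converges to an ergodic sequence as $b\to\infty$. If $b\to\infty$, $b/n\to0$ and $\|A_bA_n^{-1}\|\to0$, then the three conclusions of Theorem 1 hold with $\hat F_n$ replaced by the empirical distribution function of $\|D_{b,i}^{-1}(T_{b,i}-T_n)\|$, $0\le i\le n-b$.*

For stationary data in Section 1.1, this permits every block size with $b\to\infty$ and $b=o(n)$.

## 3. Limits that are not ergodic

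If the limit is not ergodic, the smallest sample sizes may reflect a different ergodic component from the current one. One remedy is to consult every recent range of sizes. Let $\hat Q_{n,k}$ be the empirical $(1-\alpha)$-quantile of $\|D_{n_j}^{-1}(T_{n_j}-T_n)\|$, $1\le j\le k$. Put
$$\bar q_n=1+\max_{1\le k<J}\hat Q_{n,k},\qquad \bar q_1=1.$$

**Theorem 3.** *Under Assumptions (i), (ii) and condition (2),*
$$\liminf_nP\{\theta\in C_n(\bar q_n)\}\ge1-\alpha,\qquad 
\lim_{M\to\infty}\sup_n\frac1J\sum_{j<J}P\{\operatorname{rad}_{n_j}(\bar q_{n_j})>M\}=0.$$

The size guarantee is now an average over sample sizes. The next theorem shows that no procedure achieves it at all sample sizes.

**Theorem 4.** *Let $d=1$, let $T_n$ be the sample mean, and let $\alpha<1/2$. Let $r_n=r_n(X_1,\dots,X_n)\ge0$ be any statistics. Suppose that*
$$\liminf_nP(|T_n-\theta|\le r_n)\ge1-\alpha$$
*whenever (i) and (ii) hold with $A_n=\sqrt n$ and $F$ is continuous. Then there are a sequence of observations and a value $\theta$ such that*
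$$\sqrt n(T_n-\theta)=n^{-1/2}\sum_{i\le n}\zeta_i+o_p(1),\qquad\zeta_i\ \text{i.i.d. } N(0,1),$$
*and yet $\sqrt n\,r_n$ is not bounded in probability.*

The sequence in the conclusion satisfies (i)–(iv). Protection against all nonergodic limits therefore destroys the rate at some process whose limit is the most familiar one. In particular, convergence of $T_n$ alone cannot replace our assumptions when the data are unrestricted.

## Appendix A. Mathematical appendix

### A.1. Two lemmas

Write
$$R_m=\|D_m^{-1}(T_m-\theta)\|,\qquad U_m=\max\{\|A_m(T_m-\theta)\|,\ \|A_mD_m\|,\ \|(A_mD_m)^{-1}\|\}.$$

**Lemma 1.** *Under (i) and (ii):*

*(a) $(U_m)$ is tight, $(R_{n_j})_j\xrightarrow{d}(S_j)_j$, and $(S_j)$ is stationary.*

*(b) For some $C_0\ge1$, $\|A_m\|\le\|A_1\|C_0^B$ whenever $m<2^B$. Also $\log\|D_n\|=\log\|A_n^{-1}\|+O_p(1)$.*

*(c) If $d=1$ and $A_n=\tau_n>0$, then $\tau_n/\tau_{n_1}\to\rho\in[1,\infty)$ and $(\rho^{-j}Z_j)$ is stationary.*

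*Proof.* (a) By (1) and (ii), the probability that $D_{n_j}$ is replaced by the identity tends to zero for each $j$. Hence $A_nD_{n_j}\xrightarrow{d}\Delta_j$ jointly with (1). Since
$$R_{n_j}=\|(A_nD_{n_j})^{-1}A_n(T_{n_j}-\theta)\|,$$
the first two claims follow by continuous mapping. Applying the second claim along $n_1$ shows that $(R_{n_{j+1}})_j$ converges to $(S_j)_j$. It also converges to $(S_{j+1})_j$, which proves stationarity.

(b) The matrices $A_nA_{n_1}^{-1}=(A_nD_{n_1})(A_{n_1}D_{n_1})^{-1}$ are tight and nonrandom, hence bounded. Iterating gives the first claim. The second follows from $\|D_n\|\le U_n\|A_n^{-1}\|$ and $\|A_n^{-1}\|\le U_n\|D_n\|$.

(c) Both $\log(\tau_n|D_{n_1}|)$ and $\log(\tau_{n_1}|D_{n_1}|)$ converge in distribution. Their nonrandom difference is therefore bounded. It has only one limit point, because no probability law is invariant under a nonzero translation. Thus $\tau_n/\tau_{n_1}\to\rho\in(0,\infty)$, and $\rho\ge1$ because $\tau_{2^k}\to\infty$. Comparing (1) along $n$ and along $n_1$ gives $(Z_{j+1})_j\overset{d}{=}(\rho Z_j)_j$. ∎

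**Lemma 2.** *Let $\xi_1,\xi_2,\dots$ be uniformly bounded random variables. Suppose that $(\xi_{n_j})_j$ converges in distribution to a stationary ergodic sequence with mean $\mu$. Then*
$$\lim_{B\to\infty}\ \sup_{n:\,J(n)\ge B}E\Big|\frac1B\sum_{j<B}\xi_{n_j}-\mu\Big|=0.$$

*Proof.* Assume $|\xi_m|\le1$ and fix $\epsilon>0$. By the ergodic theorem, there is a $k$ such that the average of the first $k$ terms of the limit has $L^1$ distance less than $\epsilon$ from $\mu$. By weak convergence, there is an $l\ge k$ with
$$E\Big|\frac1k\sum_{j<k}\xi_{m_j}-\mu\Big|<\epsilon\qquad\text{for all } m\ge2^l.\tag{3}$$

Cut $\{0,\dots,B-1\}$ into consecutive runs of length $k$. A run starting at $i\le B-1-l$ is complete and has $n_i\ge2^l$, so (3) applies to it with $m=n_i$. At most $l$ indices lie outside these runs. By the triangle inequality, the expectation in the lemma is at most $\epsilon+2l/B$. ∎

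### A.2. Proof of Theorem 1

Define $B_n$ like $\hat B$, with $\|A_n^{-1}\|$ in place of $\|D_n\|$. Then $B_n\to\infty$, and Lemma 1(b) gives $P(|\hat B-B_n|\le1)\to1$. The sets $\mathcal M_n(B)$ are nested. Replacing $\hat B$ by $B_n$ therefore changes $\hat F_n$ by $o_p(1)$ uniformly, and we make this replacement.

Let
$$F_n^\circ(x)=\frac1{B_n}\sum_{m\in\mathcal M_n(B_n)}\mathbb I\{R_m\le x\}.$$
Since $F$ is continuous, Lemma 1(a) shows that $\xi_m=\mathbb I\{R_m\le x\}$ satisfies the hypothesis of Lemma 2. Applying that lemma at the largest element of $\mathcal M_n(B_n)$ gives $F_n^\circ(x)\xrightarrow{p}F(x)$.

The error caused by centering at $T_n$ is at most
$$\|D_m^{-1}(T_n-\theta)\|\le U_mU_n\|A_mA_n^{-1}\|.\tag{4}$$
Put $l_n=-\log\|A_n^{-1}\|$, so that $l_n\to\infty$. Lemma 1(b) gives
$$\max_{m\in\mathcal M_n(B_n)}\|A_mA_n^{-1}\|\le\|A_1\|\,C_0^{1+\sqrt{l_n}}e^{-l_n}\to0.$$
The family $(U_mU_n)_{m,n}$ is tight. Hence, for each $\epsilon>0$, the expected fraction of $m\in\mathcal M_n(B_n)$ for which (4) exceeds $\epsilon$ tends to zero. It follows that
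$$F_n^\circ(x-\epsilon)-o_p(1)\le\hat F_n(x)\le F_n^\circ(x+\epsilon)+o_p(1).$$
Thus $\hat F_n(x)\xrightarrow{p}F(x)$. Monotonicity and the continuity of $F$ make the convergence uniform.

For small $\epsilon$, choose $x_\pm$ with $F(x_\pm)=1-\alpha\pm\epsilon$. Then $P(x_-\le\hat q_n\le x_+)\to1$. Since $R_n\xrightarrow{d}S_0$, every limit point of $P(R_n\le\hat q_n)$ lies within $\epsilon$ of $1-\alpha$. This proves the coverage claim. Also
$$\operatorname{rad}_n(q)\le U_n(1+q),\tag{5}$$
which proves the size claim.

Under (2), take $B_n=J$. For each $\epsilon$, the number of $j$ with $\|A_{n_j}A_n^{-1}\|>\epsilon$ is bounded in $n$. The expected fraction above again tends to zero, and the rest is unchanged. ∎

### A.3. Proof of Theorem 2

We first show that $\tau_m\hat\sigma_m$ converges in probability to a positive constant. Let $V_m=\log(\tau_m|D_m|)$. By Lemma 1(c), $(V_{m_j})_j$ converges to the stationary ergodic sequence $(\log|L_j-\rho L_{j+1}|)_j$. Let $V$ be its first term, and put
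$$\Psi(u)=E\{\psi(V-u)-\psi(V)\}.$$
This is finite because $\psi$ is 1-Lipschitz. It is strictly convex, and $\Psi(u)/|u|\to1$ as $|u|\to\infty$. So it has a unique minimizer $c$.

Write $x=\log_2m$. Uniformly in $j<k$, we have $\log_2m_j=x-j+O(2^k/m)$. Moreover, $f'(x)=O(\log x)$ and $k^2/x\to0$. Taylor's theorem therefore gives
$$\log|D_{m_j}|=V_{m_j}-\log\tau_m+jf'(x)+e_{m,j},\qquad\max_{j<k}|e_{m,j}|\to0.$$
In the variables $a'=a+\log\tau_m$ and $b'=k\{b-f'(x)\}$, the estimator minimizes the convex function
$$G_m(a',b')=\frac1k\sum_{j<k}\big\{\psi(V_{m_j}+e_{m,j}-a'-b'j/k)-\psi(V_{m_j})\big\}.$$

Fix $(a',b')$ and divide the indices into $p$ consecutive groups of nearly equal length. Dropping $e_{m,j}$ and replacing $j/k$ by $i/p$ in the $i$th group changes $G_m$ by at most $|b'|/p+o(1)$. Lemma 2 applies within each group, since $v\mapsto\psi(v-u)-\psi(v)$ is bounded and continuous. Letting $m\to\infty$ and then $p\to\infty$ gives
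$$G_m(a',b')\xrightarrow{p}\int_0^1\Psi(a'+b't)\,dt.$$
The limit is uniquely minimized at $(c,0)$. Pointwise convergence in probability of convex functions to a function with a unique minimizer implies convergence of the minimizers (Newey and McFadden, 1994, Theorem 2.7). Hence $\tau_m\hat\sigma_m\xrightarrow{p}e^c$.

It follows that $((T_{n_j}-\theta)/\hat\sigma_{n_j})_j$ converges to the ergodic sequence $(e^{-c}L_j)_j$. Repeat the argument of A.2 with these signed ratios, using the tightness of $1/(\tau_m\hat\sigma_m)$ in (4). The empirical distribution function of $(T_m-T_n)/\hat\sigma_m$, $m\in\mathcal M_n(\hat B)$, then converges uniformly in probability to $x\mapsto K(e^cx)$. Therefore
$$\sup_x|\hat K_n(x/\tau_n)-K(x)|\xrightarrow{p}0.$$
The distribution function of $\tau_n(T_n-\theta)$ also converges uniformly to $K$, which proves the first claim. The other claims follow by bracketing quantiles as in A.2. ∎

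### A.4. Proof of Proposition 1

Fix $x$ and $\epsilon$. The limit of $(R_{b,kb})_k$ has marginal $F$. As in (3), there is a $k$ such that, for all large $b$,
$$E\Big|\frac1k\sum_{j<k}\mathbb I\{R_{b,i+jb}\le x\}-F(x)\Big|<\epsilon.$$
This holds for $i=0$, and hence for every $i$ by stationarity.

Apart from fewer than $kb=o(n)$ indices, the set $\{0,\dots,n-b\}$ is a disjoint union of progressions $\{i,i+b,\dots,i+(k-1)b\}$. So the empirical distribution function of the $R_{b,i}$ converges at $x$ to $F(x)$ in $L^1$. By stationarity, a bound of the form (4) holds for each block, with factors that are tight uniformly in $i$. The proof ends as in A.2. ∎

### A.5. Proof of Theorem 3

*Coverage.* Fix $\alpha'\in(\alpha,1)$, and let $Q'_k$ denote the empirical $(1-\alpha')$-quantile of $k$ numbers. Suppose that the centering error (4) exceeds $1/2$ for at most $(\alpha'-\alpha)k$ of the sizes $n_1,\dots,n_k$. Then
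$$\bar q_n\ge1+\hat Q_{n,k}\ge Q'_k(R_{n_1},\dots,R_{n_k})+\tfrac12.$$
By (2), tightness and Markov's inequality, the supposition fails with probability at most $\epsilon_k$. Here $\epsilon_k\to0$ does not depend on $n$. The portmanteau theorem gives
$$\liminf_nP(R_n\le\bar q_n)\ge P\{S_0<Q'_k(S_1,\dots,S_k)+\tfrac12\}-\epsilon_k.$$

Let $q'$ be the lower $(1-\alpha')$-quantile of the conditional law of $S_0$ given the invariant $\sigma$-field. Birkhoff's theorem, applied at rational points, gives $\liminf_kQ'_k(S_1,\dots,S_k)\ge q'$ almost surely. By Fatou's lemma, the lower limit of the coverage is at least $P(S_0\le q')\ge1-\alpha'$. Now let $\alpha'\downarrow\alpha$.

*Size.* Fix $n$ and $M$. Call an index $j<J$ *bad* if $U_{n_j}>M$. Call $j$ *crowded* if, for some $k$ with $j+k<J$, more than $\alpha k$ of the indices $j+1,\dots,j+k$ are bad. If $j$ is neither, then (2) and (4) give $\bar q_{n_j}\le1+(1+C)M^2$. By (5), the radius at $n_j$ is then at most $2M+(1+C)M^3$.

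Take the first crowded index $j$ and its $k$. Charge the $k$ indices $j,\dots,j+k-1$ to the bad indices in $\{j+1,\dots,j+k\}$, and continue from $j+k$. The charged ranges are disjoint, so the number of crowded indices is at most $1/\alpha$ times the number of bad ones.

The expected fraction of indices that are bad or crowded is therefore at most $(1+1/\alpha)\sup_mP(U_m>M)$. This tends to zero as $M\to\infty$. ∎

### A.6. Proof of Theorem 4

We add a bias to a normal sample mean. Step 1 shows that validity forces $r_n$ to be large after certain episodes of bias that ended long before $n$. Step 2 places such episodes at random, so that each sample size is unlikely to be affected by one.

For a measure $\nu$ on $\mathbb R$, let $\nu^t$ be its translate to the right by $t$, and put
$$h_\nu(x)=\int_{(x,\infty)}2^{-(y-x)/2}\,\nu(dy).$$
Given $\nu$ on $(0,\infty)$ with $h_\nu(0)<\infty$, consider
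$$T_m=\theta+\bar\zeta_m+m^{-1/2}h_\nu(\log_2m).\tag{6}$$
These are the sample means of $X_m=mT_m-(m-1)T_{m-1}$. Random measures $\nu$ will be independent of everything else.

Let $p_t(\nu,M)=P(2^{t/2}r_{2^t}>M)$, where $\theta$ is drawn from $N(0,1)$. The part of $\nu$ beyond $t$ shifts all of $T_1,\dots,T_{2^t}$ by the same amount $2^{-t/2}h_\nu(t)$. Absorbing this shift into $\theta$ gives
$$|p_t(\nu,M)-p_t(\nu|_{(0,t]},M)|\le2^{-t/2}h_\nu(t).\tag{7}$$

A *pattern* is a finite, possibly empty, sum of point masses with rational positions and positive rational weights. There are countably many patterns. Hence there is an infinite set $\mathcal T\subset\mathbb N$ along which
$$p(\pi,u,M)=\lim_{t\in\mathcal T}p_t(\pi+u^t,M)$$
exists for all patterns $\pi$ on $(0,\infty)$, all patterns $u$ on $(-\infty,0)$, and all integers $M\ge1$.

Call a pair of patterns $(\gamma,u)$ *$M$-admissible* if $\gamma$ is supported on $(M,\infty)$, $h_\gamma(0)\le2^{-M}$, and $u$ is supported on $(-\infty,-M]$. Fix $\eta>0$ with $1/2-2\eta>\alpha$.

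**Step 1.** *For every $\pi$ and $M$, some $M$-admissible pair has $p(\pi+\gamma,u,M)>\eta$.*

Suppose this fails for $(\pi,M)$. Choose an integer $N\ge M/\eta$ and then an integer $w\ge1$ with $P(\zeta_1+w2^{-N/2}\le M)\le\eta$. Let $\kappa_\varphi$ put weight $w$ at each point $iN-\varphi$, $i\in\mathbb Z$. Take independent variables as follows:

- $e$ is uniform on $\{0,1\}$;
- $\varphi_k$ is uniform on $k^{-1}\mathbb Z\cap[0,N)$;
- $l_k$ is uniform on $\{1,\dots,k\}$.

We will choose $t_k\in\mathcal T$ with $t_{k+1}\ge t_k+N+2(k+1)$. Put $s_k=t_k-l_k$ and
$$\nu=\pi+\sum_{k\equiv e\ (\mathrm{mod}\ 2)}\kappa_{\varphi_k}^{t_k}\big|_{(s_k,s_{k+1}]}.$$
Take $t_1$ so large that $s_1=t_1-1$ lies beyond $M$ and the support of $\pi$, and that $4w2^{-s_1/2}\le2^{-M}$. The atoms of $\nu-\pi$ are at least one unit apart. Hence $h_{\nu-\pi}\le4w$ and $h_{\nu-\pi}(0)\le2^{-M}$.

The event $E_k=\{k\equiv e,\ \varphi_k\ge M\}$ has probability at least $(1-\eta)/2$. On this event,
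$$\nu|_{(0,t_k]}=\pi+\gamma+u^{t_k}.$$
Here $u=\kappa_{\varphi_k}|_{(-l_k,0]}$, and $\gamma$ consists of the summands with index at most $k-2$. The pair $(\gamma,u)$ is $M$-admissible, and it ranges over a finite set that does not depend on $t_k$. We can therefore choose $t_k$ inductively so that $p_{t_k}(\pi+\gamma+u^{t_k},M)\le2\eta$ for all these pairs.

On $E_k$, there is also an atom in $(t_k,t_k+N]$, so $h_\nu(t_k)\ge w2^{-N/2}$. Let $n=2^{t_k}$ and condition on $\nu$ within $E_k$. By (7), $\sqrt n\,r_n\le M$ with probability at least $1-2\eta-o(1)$. By the choice of $w$, $\sqrt n(T_n-\theta)>M$ with probability at least $1-\eta$. The noncoverage probability, averaged over $\theta$, is thus at least
$$\tfrac12(1-\eta)(1-3\eta)-o(1)\ge\tfrac12-2\eta-o(1).$$
By the reverse Fatou lemma, its upper limit exceeds $\alpha$ for some fixed $\theta$.

It remains to check that validity was required for this process. For fixed $v$, the probability that $x$ is within $v$ of some $s_k$ tends to zero as $x\to\infty$. Indeed, $P(|s_k-x|\le v)\le(2v+1)/k$, and the ranges of the $s_k$ are separated by growing gaps.

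Condition on $(l_k)$ outside that event. On $[x-v,x+v]$, the measure $\nu$ is then zero with probability one half. Otherwise it is a translate of $\kappa_0$ whose phase is uniform on a grid with mesh tending to zero. For fixed $j$, atoms beyond $x+v$ contribute $O(2^{-v/2})$ to $h_\nu$ near $x-j$. Finally, $h_{\kappa_0}$ is periodic and is continuous except for one jump per period.

Taking $x=\log_2n$, and letting $n\to\infty$ and then $v\to\infty$, we obtain (1) with $A_n=\sqrt n$ and
$$Z_j=2^jW(2^{-j})+e\,2^{j/2}h_{\kappa_\varphi}(-j).$$
Here $W$ is a Brownian motion, $\varphi$ is uniform on $[0,N)$, and $W,e,\varphi$ are independent. Each $(Z_0,\dots,Z_j)$ has a density, so (ii) holds and $F$ is continuous. This contradicts the assumed validity and proves Step 1.

**Step 2.** We construct increasing random patterns $\nu_k$, each supported on $(0,t_k]$ and taking finitely many values. The times $t_k$ are new, and we start with $t_0=0$ and $\nu_0=0$.

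At stage $k$, define the *zone* of a pattern $\gamma$ as the bounded set $\{x:h_\gamma(x)>2^{-k}\}$. Suppose $(\gamma,u)$ is $M$-admissible and $M\ge2k$. Then the zone of $u$ lies in $(-\infty,-M)$. The zone of $\gamma$ lies in $(M,\infty)$, because $h_\gamma(x)\le2^{x/2-M}$.

For each possible value $\pi$ of $\nu_{k-1}$, apply Step 1 successively with integers
$$\max(2k,t_{k-1})\le M_1<\dots<M_k.$$
This gives pairs $(\gamma_i,u_i)$. By taking each $M_i$ large enough, we make the zones of the $\gamma_i$ pairwise disjoint, and likewise the zones of the $u_i$.

Choose $t_k\in\mathcal T$, $t_k>t_{k-1}$, so large that the following hold for all of these finitely many pairs. The supports and zones of $\gamma_i$ and $u_i^{t_k}$ lie in $(t_{k-1},t_k)$, and
$$p_{t_k}(\pi+\gamma_i+u_i^{t_k},k)>\eta.\tag{8}$$
This is possible because $M_i\ge k$. Given $\nu_{k-1}=\pi$, choose $i$ uniformly from $\{1,\dots,k\}$ and set $\nu_k=\pi+\gamma_i+u_i^{t_k}$. Let $\nu$ be the increasing limit.

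Stage $l$ contributes at most $2^{1-l}$ to $h_\nu(x)$ when $x\le t_{l-1}$. In particular, $h_\nu(0)<\infty$ and $h_\nu(t_k)\le2^{1-k}$.

Now take $x\in(t_{k-1},t_k]$. Earlier stages contribute nothing to $h_\nu(x)$, and later stages contribute at most $2^{1-k}$ in total. Stage $k$ contributes at most $2^{1-k}$, unless $x$ lies in one of the two selected zones. By disjointness,
$$P\{h_\nu(x)>2^{2-k}\}\le2/k.$$
Hence (6) has the expansion stated in the theorem, for every $\theta$.

By (7) and (8), the probability that $2^{t_k/2}r_{2^{t_k}}>k$, averaged over $\theta$, is at least $\eta-o(1)$. If $\sqrt n\,r_n$ were bounded in probability for every $\theta$, this average would tend to zero by dominated convergence. So boundedness fails for some $\theta$. ∎

### A.7. Verification of the examples

Let $W$ be a two-sided symmetric $a$-stable Lévy motion, or a possibly vector-valued Brownian motion with $a=2$. Put $(\Gamma W)(t)=2^{1/a}W(t/2)$. The increments of $\Gamma^jW$ within $[1/2,1]$ and $[-1,-1/2]$ form an i.i.d. sequence indexed by $j\in\mathbb Z$. They determine $W$, and $\Gamma$ acts on them as the shift.

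Hence $(G(\Gamma^jW))_j$ is ergodic for every measurable $G$. If
$$Z_j=\Theta^jG(\Gamma^jW)\tag{9}$$
for a nonsingular matrix $\Theta$, and (ii) holds, then $S_j=S_0\circ\Gamma^j$ is ergodic.

*Section 1.1.* Each listed $\Lambda$ is a single or multiple integral of a homogeneous kernel with respect to $W$. A change of variables gives (9) with $G(W)=\Lambda(1)$ and $\Theta=\rho=2^{1-H}$. So $(L_j)$ is ergodic.

A linear combination of $Z_0$ and $Z_1$ is symmetric stable or a multiple Wiener integral. Such a variable either vanishes almost surely or has a density; for multiple integrals this is a theorem of Shigekawa (1980). In particular, $Z_0$ has a density.

Suppose $Z_1=cZ_0$ almost surely. Stationarity then forces $|c|=\rho$, so $|L_j|=|L_0|$ for all $j$, contradicting ergodicity. Thus $Z_1/Z_0$ has no atoms. This gives (ii) and the continuity of the law of $S_0=|1-Z_1/Z_0|^{-1}$.

For Proposition 1, note that $\Lambda(k+\cdot)-\Lambda(k)$ is the same functional of $W(k+\cdot)-W(k)$ for every $k$. The time shift is again the shift of an i.i.d. sequence, so the limit of $(R_{b,kb})_k$ is ergodic. Regular variation with index $1-H>0$ gives $A_b/A_n\to0$ when $b=o(n)$.

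*Section 1.2.* Brownian scaling gives (9) with $\Theta=\operatorname{diag}(2I,\sqrt2I)$. Conditionally on $W_x$, the increments of $(\int_0^tW_x\,dW_u,\ W_s(t))$ over disjoint intervals are independent nonsingular Gaussian vectors. Therefore $(Z_0,\dots,Z_d)$ has a density. So does its bijective linear image $(Z_0,\Delta_0)$, which gives (ii) and the continuity of $F$.

*Section 1.3.* Here $Z_j=2^{\beta_1(j+1)}\xi_j$, where the $\xi_j$ are independent draws from the continuous limit law. Thus $(L_j)$ is i.i.d. and $Z_1/Z_0$ has no atoms. Since $f''(x)=-\beta_2/x^2$, Assumptions (i)–(iv) all hold.
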